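# SPRT-z under Arbitrary Monitoring and Allocation: A Uniform Local Limit and Sharp Worst-Case Type I Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimentation platforms check results at irregular times and move traffic between arms while a test runs. The local limit theorem of Ho and Thomas (2026) for SPRT-z fixes the number of looks, their timing, and the allocation ratio. We remove all three restrictions while still assuming only finite variances. For outcome-independent designs, the Brownian approximation to Type I error holds uniformly over all schedules and horizons. Over all adaptive designs with a short burn-in, the largest Type I error converges to a distribution-free function $V(A)$ of the efficacy boundary $A$.

We prove that $V(A)=(\sqrt{\pi A}+O(1))e^{-A}$ for directional and two-sided tests, with explicit bounds at every $A$. Adaptive looks alone give $e^{-A}$. At the usual 5% inputs, adaptive allocation raises the worst-case directional error from 6.25% to more than 14%. The smallest boundary with asymptotic level $\alpha$ for every design is $\log(1/\alpha)+\frac12\log\log(1/\alpha)+\frac12\log\pi+o(1)$ as $\alpha\to0$.

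## 1 Introduction

Online experiments seldom follow their original plans. Random assignment produces uneven arm counts, teams add analyses, and rollout systems adjust traffic in response to outcomes. An error analysis should say which of these changes matter and by how much.

SPRT-z (Ho and Thomas, 2026) applies Wald's (1947) two boundaries to a cumulative $z$-score with an estimated target and estimated variances. Their Theorem 1 shows that its null rejection probability converges to that of a Brownian rule. The theorem requires a fixed number of looks, fixed cohort proportions, and exactly proportional arm counts.

Some adaptation is known to be harmless. For Gaussian outcomes with known variance, Robbins and Siegmund (1974) retain the Brownian structure when allocation is invariant to a common shift of both arms. Jennison and Turnbull (2001) give a group sequential version, and Zhu and Hu (2010) treat adaptive coins whose allocation proportions converge.

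Large-sample guarantees under continuous monitoring are available for mixture tests and confidence sequences (Bibaut et al., 2022; Waudby-Smith et al., 2024), and for bounded horizons (Mathis and Waudby-Smith, 2026). They rely on independent or martingale increments, which a difference of sample means can lose under adaptive allocation. Kuang and Wager (2021) derive diffusion limits for sequentially randomised experiments.

Graf and Bauer (2011) compute the largest error inflation when sample size and allocation change at one interim analysis. Kaufmann and Koolen (2021) give thresholds valid under any sampling rule by multiplying arm-wise mixture martingales. Neither determines the worst-case error at Wald's boundary over fully sequential designs. To our knowledge, that quantity has not been found even for Gaussian outcomes.

We make three contributions:

1. **Uniform local limit**: an extension of the Ho–Thomas theorem to every schedule, horizon, and allocation rule, under the same outcome assumptions (Theorem 1).
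2. **Sharp worst-case error**: explicit upper and lower bounds showing that adaptive allocation costs the factor $\sqrt{\pi A}+O(1)$ (Theorem 2).
3. **Restricted designs**: the sharp constant when allocation is confined to a band, and inflation of the same order when futility is checked after every observation (Proposition 1).

Section 2 defines the test and the designs. Section 3 presents the error results, Section 4 applies them to calibration, and Section 5 concludes. Appendices A and B contain the formal statements and proofs.

## 2 SPRT-z on Adaptive Designs

### 2.1 Scores and Decision Rule

The arms $g\in\{t,c\}$ supply independent i.i.d. sequences $x_{g,1},x_{g,2},\ldots$. Under the null they have a common mean $\mu\ne0$ and variances $0<\sigma_g^2<\infty$. Their distributions may otherwise differ.

At look $m$, arm $g$ has count $n_{g,m}$, sample mean $\bar x_{g,m}$, and sample variance $s_{g,m}^2$. Look 0 is the burn-in. For $m\ge1$, set $D_m=\bar x_{t,m}-\bar x_{c,m}$ and
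$$
I_m=\left(\frac{s_{t,m-1}^2}{n_{t,m}}+\frac{s_{c,m-1}^2}{n_{c,m}}\right)^{-1}.
$$
Define $J_m$ in the same way with the current sample variances, and $I_m^*$ with the true variances. For a relative minimum detectable effect $r_N>0$, the deployed and oracle scores are
$$
\begin{aligned}
C_m&=F(\psi_mz_m)-\tfrac12\psi_m^2,&\psi_m&=r_N\bar x_{c,m-1}\sqrt{I_m},&z_m&=D_m\sqrt{J_m},\\
C_m^*&=F(\psi_m^*z_m^*)-\tfrac12(\psi_m^*)^2,&\psi_m^*&=r_N\mu\sqrt{I_m^*},&z_m^*&=D_m\sqrt{I_m^*}.
\end{aligned}
$$
Here $F(x)=\pm x$ for directional tests and $F(x)=\log\cosh x$ for the two-sided test. We call $i_m=(\psi_m^*)^2$ the information at look $m$.

Wald's boundaries are $A=\log\{(1-\beta)/\alpha\}>0$ and $B=\log\{\beta/(1-\alpha)\}<0$. The rejection event is
$$
E_N=\{\text{for some }m\ge1,\ C_m\ge A\text{ and }C_j>B\text{ for all }1\le j<m\}.\tag{1}
$$
A look with an invalid denominator receives score zero.

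### 2.2 Allocation and Monitoring

A *design* collects observations one at a time. Using past observations and an independent random seed, it chooses the next arm, whether to hold a look, and whether to end without rejection. It may hold infinitely many looks. Its burn-in contains at least $\nu_N$ observations per arm.

We distinguish three nested classes:

- $\mathcal D_N^0$: allocation and looks depend only on the seed.
- $\mathcal D_N^1$: allocation depends only on the seed, while looks may depend on outcomes.
- $\mathcal D_N^2$: all designs.

Throughout, $r_N\to0$ and $\nu_N\to\infty$. The burn-in is *short* if $\nu_Nr_N^2\to0$.

## 3 Type I Error under Adaptive Monitoring and Allocation

### 3.1 A Brownian Reference with Two Clocks

Adaptive allocation requires a separate clock for each arm. Let $X,Y$ be independent standard Brownian motions. For $\zeta=(u,v)\in(0,\infty)^2$, define
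$$
i=\frac{uv}{u+v},\qquad w=\frac{v}{u+v},\qquad S=wX(u)+(1-w)Y(v),\qquad L=F(S)-\frac i2.\tag{2}
$$
Let $\mathcal F_\zeta$ be generated by $X$ on $[0,u]$, $Y$ on $[0,v]$, and an independent seed. A *stopping point* is a random $Z\in(0,\infty)^2\cup\{\infty\}$ with $\{Z\le\zeta\}\in\mathcal F_\zeta$ for every $\zeta$, in the coordinatewise order. Set
$$
V(A)=\sup_ZP\{Z<\infty,\ L(Z)\ge A\}.\tag{3}
$$
We write $V_1$ for the directional value and $V_2$ for the two-sided value.

For a standard Brownian motion $W$, put $\ell_t=F(W_t)-t/2$. Let $p(i_1,i_2,\ldots)$ be the probability that rule (1) rejects on the scores $\ell_{i_1},\ell_{i_2},\ldots$.

### 3.2 Uniform Approximation

Theorem 1 (Appendix A.4) shows that $|C_m-C_m^*|/(1+i_m)$ vanishes in probability, simultaneously over all looks and designs. It also gives
$$
\sup_{\mathcal D_N^0}\left|P_0(E_N)-\mathbb E\,p(i_1,i_2,\ldots)\right|\longrightarrow0,\tag{4}
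$$
where the expectation averages over the seed. With a short burn-in,
$$
\sup_{\mathcal D_N^1}P_0(E_N)\longrightarrow e^{-A},\qquad\sup_{\mathcal D_N^2}P_0(E_N)\longrightarrow V(A).\tag{5}
$$
For longer burn-ins, these limits remain asymptotic upper bounds.

### 3.3 Worst-Case Error

Write $G(A)=A\sqrt{\pi/(A+2)}$ and $A'=A+\log2$. For every $A>0$, Theorem 2 (Appendix B.3) gives
$$
G(A)\le e^AV_1(A)\le\sqrt{\pi A}+2\sqrt e,\tag{6}
$$
$$
G(A')-\sqrt e-\frac\pi2\le e^AV_2(A)\le\sqrt{\pi A'}+2\sqrt e.\tag{7}
$$
Both values are therefore $(\sqrt{\pi A}+O(1))e^{-A}$. Ville's inequality gives $p\le e^{-A}$ for every schedule, so (4) cannot extend to all designs.

Both sides of (6) use the arcsine law
$$
\lambda(da)=\frac{da}{\pi\sqrt{a(1-a)}},\qquad0<a<1.
$$
The upper bound mixes likelihood ratios over the share $a$ of the effect assigned to the treatment arm. The lower bound drives $X$ and $Y$ through the same increasing sequence of levels. At each level, the weight $w$ then has exactly the law $\lambda$.

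## 4 Boundary Calibration and Restricted Designs

At $(\alpha,\beta)=(0.05,0.20)$, Wald's boundary is $A=\log16$. Adaptive looks give a worst-case limit of 6.25%. With adaptive allocation, (6) places the directional limit between 14.0% and 39.1%.

For 5% directional control over all designs, $A=4$ fails and $A=5$ suffices. For the two-sided test, $A=5.1$ suffices. Inverting (6) and (7) shows that, for either test, the smallest valid boundary is
$$
A_\alpha=\log\frac1\alpha+\frac12\log\log\frac1\alpha+\frac12\log\pi+o(1),\qquad\alpha\to0.
$$

Two natural safeguards leave the order of the inflation unchanged (Proposition 1, Appendix B.4). Both statements concern directional tests as $A\to\infty$ with $B$ fixed.

**Allocation bands.** Suppose the treatment share of the squared standard error, $w_m=I_m^*\sigma_t^2/n_{t,m}$, must lie in an interval $J$ at every decision look. The worst-case limit is $(\lambda(J)+o(1))\sqrt{\pi A}\,e^{-A}$.

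**Continuous futility checks.** Suppose both boundaries are enforced after every observation. Allocation alone can still produce error at least $(1-o(1))\,\alpha\sqrt{\pi\log(1/\alpha)}$.

## 5 Conclusion

Brownian calibration of SPRT-z holds uniformly over outcome-independent designs, including random assignment, continuous monitoring, and unbounded horizons. Outcome-dependent looks can raise the error to Ville's bound. Outcome-dependent allocation multiplies that bound by $\sqrt{\pi A}+O(1)$.

These limits are for fixed outcome distributions and supply no finite-sample rate for rejection probabilities. The extremal designs contain preset values of the baseline and variances, and attain their error when those values are correct. They describe what a guarantee over all designs must cover, and a particular platform's error may be much smaller. Finding the bounded term in $e^AV(A)$ remains open.

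## Appendix A: Uniform Local Limit and Proofs

### A.1 Coupling and the Score Gap

Put $\delta=r_N\mu$, $h_g=\delta^2/\sigma_g^2$, and
$$
X_N(n)=\frac\delta{\sigma_t^2}\sum_{j\le n}(x_{t,j}-\mu),\qquad Y_N(n)=-\frac\delta{\sigma_c^2}\sum_{j\le n}(x_{c,j}-\mu).
$$
The nominal clocks at look $m$ are $\zeta_m=(h_tn_{t,m},h_cn_{c,m})$. Substitution gives $i(\zeta_m)=i_m$, $w(\zeta_m)=w_m$, and
$$
\psi_m^*z_m^*=w_mX_N(n_{t,m})+(1-w_m)Y_N(n_{c,m}).\tag{8}
$$

Skorokhod's embedding represents a centred random walk with step variance $h$ as a Brownian motion at randomised stopping times whose increments are i.i.d. with mean $h$ (Durrett, 2019, Chapter 8). We may thus take $X_N(n)=X(T_n^t)$ and $Y_N(n)=Y(T_n^c)$. By Brownian scaling, the law of $(T_n^g/h_g)_n$ can be chosen independent of $N$. The design uses a separate part of the seed. The embedded clocks are $\zeta_m'=(T^t_{n_{t,m}},T^c_{n_{c,m}})$.

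**Lemma 1 (Simultaneous coupling).** There are variables $\varepsilon_N\xrightarrow p0$, common to all designs, such that at every decision look
$$
|C_m-C_m^*|+|C_m^*-L(\zeta_m)|+|C_m^*-L(\zeta_m')|\le\varepsilon_N(1+i_m),\qquad|w(\zeta_m')-w_m|\le\varepsilon_N.
$$
The oracle comparisons hold at all counts of at least $\nu_N$, whether or not a look is held. With finite $q$th moments, $2<q\le4$, the multiplier for $|C_m-C_m^*|$ alone can be taken to be $O_p(\nu_N^{2/q-1})$.

*Proof.* Let $e_N$ be the largest relative error of either arm's sample mean or sample variance over all sample sizes $n\ge\nu_N$. Let $e_N'=\max_g\sup_{n\ge\nu_N}|T_n^g/(nh_g)-1|$. The strong law gives $e_N,e_N'\xrightarrow p0$. Set $\varepsilon_N=\infty$ if either exceeds $1/2$, and assume otherwise below. Implied constants in the pathwise bounds are absolute.

The variable
$$
\Xi=\sup_u\frac{|X(u)|}{1+u}+\sup_v\frac{|Y(v)|}{1+v}
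$$
is finite almost surely. Since $w(1+u)$ and $(1-w)(1+v)$ are at most $1+i$,
$$
w_m|X_N(n_{t,m})|+(1-w_m)|Y_N(n_{c,m})|\le2\Xi(1+i_m).\tag{9}
$$

**Estimation.** The ratios $I_m^*/I_m$ and $I_m^*/J_m$ are convex combinations of ratios of sample to true variances. Hence $\psi_m=\psi_m^*(1+O(e_N))$ and $z_m=z_m^*(1+O(e_N))$. As $F$ is 1-Lipschitz, (8) and (9) give
$$
|C_m-C_m^*|=O\{e_N(1+\Xi)(1+i_m)\}.
$$

**Embedded clocks.** Passing from $\zeta_m$ to $\zeta_m'$ multiplies each of $w$, $1-w$, and $i$ by $1+O(e_N')$. This proves the weight bound. With (9), it also gives $|C_m^*-L(\zeta_m')|=O\{e_N'(1+\Xi)(1+i_m)\}$.

**Nominal clocks.** Let $\omega(\epsilon)$ be the supremum of $|X(u')-X(u)|/(1+u)$ over $|u'/u-1|\le\epsilon$, plus the same quantity for $Y$. Continuity and sublinear growth give $\omega(\epsilon)\to0$ almost surely as $\epsilon\downarrow0$. By (8), $|C_m^*-L(\zeta_m)|\le\omega(e_N')(1+i_m)$.

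**Rate.** Independent centred variables satisfy $\mathbb E|\sum\xi_j|^s\le2\sum\mathbb E|\xi_j|^s$ for $1\le s\le2$ (von Bahr and Esseen, 1965). Apply this with $s=q/2$ to $x_{g,j}-\mu$ and $(x_{g,j}-\mu)^2-\sigma_g^2$. Their sample means are reverse martingales, so Doob's maximal inequality gives $e_N=O_p(\nu_N^{2/q-1})$. ∎

### A.2 Localisation and Boundary Stability

For $0<a<1<b$, let $\Omega_{a,b}$ be the event that
$$
|L(\zeta)|\le\tfrac12\min(A,-B)\ \text{ whenever }i(\zeta)\le a,\qquad L(\zeta)\le-\tfrac14i(\zeta)\ \text{ whenever }i(\zeta)\ge b.
$$
Its probability tends to one as $a\downarrow0$ and $b\uparrow\infty$. For the first condition, $i\le a$ gives $w\le2/(1+u/a)$ and $1-w\le2/(1+v/a)$. Thus $|S|$ is bounded there by a variable distributed as $2\sqrt a\,\Xi$. For the second, use $u,v\ge i$ and
$$
\frac{|S|}i\le\frac{|X(u)|}u+\frac{|Y(v)|}v.\tag{10}
$$

For $0<\eta<\frac12\min(A,-B,\frac12)$, define
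$$
\Omega_N=\Omega_{a,b}\cap\{\varepsilon_N(1+b)\le\eta\}.
$$
On $\Omega_N$, neither $C_m$ nor $L(\zeta_m)$ crosses a boundary when $i_m<a$, and neither reaches $A$ when $i_m>b$. Information increases with $m$, so only looks with $i_m\in[a,b]$ affect rejection. At these looks, $C_m$ is within $\eta$ of both $L(\zeta_m)$ and $L(\zeta_m')$.

**Lemma 2 (Stability over schedules).** For a finite or infinite increasing sequence $\mathcal T$ in $[a,b]$, let $R_\eta^\pm$ be the event that rule (1) rejects on $(\ell_t\pm\eta)_{t\in\mathcal T}$. Then $\sup_{\mathcal T}P(R_\eta^+\setminus R_\eta^-)\to0$ as $\eta\downarrow0$.

*Proof.* Fix $0<\gamma<A/3$ and let $\eta\le\gamma$. Partition $[a,b]$ into $k$ intervals of length at most $\gamma$. Choose the partition so fine that, with probability at least $1-\gamma$, $W$ oscillates by at most $\gamma$ on each interval. On this event, $\ell$ oscillates by less than $A-B$ on each.

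Call an interval *critical* if the supremum of $\ell$ over its looks is within $\eta$ of $A$, or the infimum is within $\eta$ of $B$. Suppose none is critical. Then the two rules agree on which boundaries are crossed in each interval, and no interval contains crossings of both. Their decisions therefore coincide.

Condition on $(W_t-W_a)_{t\ge a}$. The independent variable $W_a$ has density at most $(2\pi a)^{-1/2}$. For a directional score, each supremum and infimum moves with $W_a$ at unit speed. For the two-sided score, consider the two half-lines of values of $W_a$ for which $W\ge\gamma$, or $W\le-\gamma$, throughout the interval. On each half-line, the supremum and infimum move monotonically at speed at least $\tanh\gamma$. These cases produce a critical interval with probability $O\{k\eta/(\sqrt a\tanh\gamma)\}$, uniformly in $\mathcal T$.

In the remaining two-sided case, $|W|\le2\gamma$ on the interval, so $\ell<A-\eta$ there. Criticality then requires a time $t$ with $|t+2B|\le6\gamma$ and $|W_t|\le2\gamma$. This event does not involve $\mathcal T$, and its probability decreases to $P(W_{-2B}=0)=0$ as $\gamma\downarrow0$. Let $\eta\downarrow0$ and then $\gamma\downarrow0$. ∎

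### A.3 From Stopping Points to Designs

Let $Z^d$ round both coordinates of a stopping point up to multiples of $d$. It is again a stopping point, and $Z^d\to Z$ as $d\downarrow0$.

**Lemma 3 (Continuity).** For $\eta>0$, $e^{-\eta}V(A)\le V(A+\eta)\le V(A)$.

*Proof.* Only the first inequality needs proof. From $Z^d=\zeta$, continue along the ray $\{s\zeta:s\ge1\}$ until $L\ge A+\eta$. This defines a stopping point. The weight is constant on the ray, so the increments of $S$ form a Brownian motion in information time, independent of $\mathcal F_\zeta$.

Thus $e^L$ is a continuous martingale tending to zero. It reaches $e^{A+\eta}$ with conditional probability $\min(1,e^{L(\zeta)-A-\eta})$. Apply Fatou's lemma as $d\downarrow0$ and take the supremum over $Z$. ∎

**Lemma 4 (Realisation).** Suppose the burn-in is short. Let $Z$ be a stopping point, $J\subseteq(0,1)$ an open set, and $\epsilon>0$. There are designs with at most one decision look, held at a weight in $J$, for which
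$$
\liminf_NP_0(E_N)\ge P\{Z<\infty,\ L(Z)>A,\ w(Z)\in J\}-\epsilon.
$$

*Proof.* The conditions on $L$ and $w$ are open. At a cost of $\epsilon$, we may therefore replace $Z$ by $Z^d$ for a small $d$ and set it to $\infty$ outside a large square.

**Reaching the point.** This step is the argument of Krengel and Sucheston (1981) and Mandelbaum and Vanderbei (1981). At a grid point $\zeta$, let $H_1$ be the event that $Z$ has the same first coordinate and a larger second coordinate. Define $H_2$ with the coordinates exchanged. Given $\mathcal F_\zeta$, the event $H_1$ depends only on the future of $Y$, and $H_2$ only on the future of $X$. They are disjoint and conditionally independent, so one has conditional probability zero.

Start at $(d,d)$. Stop if $Z=\zeta$. Otherwise advance the first coordinate by $d$ if $P(H_1\mid\mathcal F_\zeta)=0$, and the second if not. End without a look on leaving the square. Almost surely this rule never passes a finite $Z$, so it reaches it.

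**Using the observations.** Divide arm $g$ into blocks of $\lceil d/h_g\rceil$ observations. For large $N$, the first block contains the burn-in. A block increment $\Delta$ of $X_N$ or $Y_N$ has a distribution function $K_N$ converging uniformly to that of $N(0,d)$. With an independent uniform $U$, the variable
$$
\sqrt d\,\Phi^{-1}\{(1-U)K_N(\Delta-)+UK_N(\Delta)\}
$$
is exactly $N(0,d)$ and differs from $\Delta$ by $o_p(1)$.

Joining these variables by independent Brownian bridges gives two independent Brownian motions, revealed block by block. Run the rule above on them. Hold the look if it stops with both the grid weight and $w_1$ in $J$. There are finitely many grid points, so (8) and Lemma 1 give $C_1=L(Z)+o_p(1)$ and $w_1=w(Z)+o(1)$ on $\{Z<\infty\}$. ∎

### A.4 The Local Limit

**Design and assumptions.** The outcomes and designs are those of Section 2. The outcome distributions and the boundaries $B<0<A$ are fixed, while $r_N\to0$ and $\nu_N\to\infty$.

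**Theorem 1 (Uniform local limit).** The following hold for both directional scores and the two-sided score.

**(a)** The supremum of $|C_m-C_m^*|/(1+i_m)$ over all designs and decision looks is $o_p(1)$. With finite $q$th moments, $2<q\le4$, it is $O_p(\nu_N^{2/q-1})$.

**(b)** $\sup_{\mathcal D_N^0}|P_0(E_N)-\mathbb E\,p(i_1,i_2,\ldots)|\to0$.

**(c)** $\limsup_N\sup_{\mathcal D_N^1}P_0(E_N)\le e^{-A}$.

**(d)** $\limsup_N\sup_{\mathcal D_N^2}P_0(E_N)\le V(A)$.

If the burn-in is short, the suprema in (c) and (d) converge to the stated bounds.

*Proof.* Part (a) follows from Lemma 1.

**Outcome-independent designs.** Condition on the design's seed. For deterministic $\zeta\le\tilde\zeta=(\tilde u,\tilde v)$,
$$
\operatorname{Cov}\{S(\zeta),S(\tilde\zeta)\}=i(\zeta)\,i(\tilde\zeta)\left(\frac1{\tilde u}+\frac1{\tilde v}\right)=i(\zeta).
$$
Along any deterministic increasing sequence, $S$ is therefore Brownian motion in information time, as in Robbins and Siegmund (1974).

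Rejection in (1) is increasing in the scores. On $\Omega_N$, the deployed and Brownian rejection events both lie between $R_\eta^-$ and $R_\eta^+$, formed from the looks in $[a,b]$. Their probabilities differ by at most $P(\Omega_N^c)+P(R_\eta^+\setminus R_\eta^-)$. Let $N\to\infty$, then $\eta\downarrow0$ using Lemma 2, and finally $a\downarrow0$ and $b\uparrow\infty$. This proves (b).

**Adaptive looks.** Given the design's seed, the sequence of all count pairs is deterministic. On $\Omega_N$, rejection requires $L\ge A-\eta$ somewhere along it. Ville's inequality bounds this probability by $e^{-A+\eta}$, proving (c).

For the reverse bound, alternate the arms. Hold one look, at the first equal count above $\nu_N$ where the oracle score is at least $A+\eta$. The nominal clocks at equal counts lie on a fixed ray, and their starting point and spacing tend to zero. Lemma 1 gives
$$
\liminf_NP_0(E_N)\ge P\Big(\sup_{t\le b}\ell_t>A+2\eta\Big).
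$$
The right side tends to $e^{-A-2\eta}$ as $b\to\infty$.

**Adaptive allocation.** The event of rejection at counts $(j,k)$ depends only on the seed, the first $j$ treatment observations, and the first $k$ control observations. Its intersection with $\{T_j^t\le u,\,T_k^c\le v\}$ therefore belongs to $\mathcal F_{(u,v)}$. Hence the embedded clocks at rejection form a stopping point, taken to be $\infty$ without rejection.

On $\Omega_N\cap E_N$, this point has $L\ge A-\eta$. Thus $P_0(E_N)\le V(A-\eta)+P(\Omega_N^c)$ for every design. With a short burn-in, Lemma 4 gives $\liminf_N\sup_{\mathcal D_N^2}P_0(E_N)\ge V(A+\eta)$. Lemma 3 completes the proof. ∎

In the Ho–Thomas design, $(i_1,\ldots,i_K)$ converges to a fixed vector of distinct positive times, where $p$ is continuous. Parts (a) and (b) then recover their theorem, including its fourth-moment rate.

## Appendix B: Worst-Case Error and Proofs

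### B.1 An Arcsine Majorant

We use the method of mixtures (Robbins, 1970). For $\theta>0$ and $a\in[0,1]$, let $Q_a$ give $X$ drift $\theta a$ and $Y$ drift $\theta(1-a)$. Its density on $\mathcal F_\zeta$ is
$$
\Lambda_a(\zeta)=\exp\left\{\theta aX(u)+\theta(1-a)Y(v)-\tfrac12\theta^2\big(a^2u+(1-a)^2v\big)\right\}.
$$
Summing over grid points gives $\mathbb E[\Lambda_a(Z^d);Z<\infty]=Q_a(Z<\infty)$. By Fatou's lemma, every stopping point satisfies
$$
\mathbb E[\Lambda_a(Z);Z<\infty]\le Q_a(Z<\infty).\tag{11}
$$

**Lemma 5 (Pathwise majorant).** At every $\zeta$,
$$
e^{\theta S-\theta^2i/2}\le\Lambda_0+\Lambda_1+\theta\sqrt{\frac{\pi i}2}\int\Lambda_a\,\lambda(da).
$$

*Proof.* The left side is $\Lambda_w$. Put
$$
\kappa=\theta\sqrt{u+v},\quad x=\kappa w,\quad y=\kappa(1-w),\quad s=\kappa(a-w),\quad M=\frac{X(u)-Y(v)}{\sqrt{u+v}}.
$$
Then $xy=\theta^2i$ and $\Lambda_a/\Lambda_w=e^{sM-s^2/2}$. With $\phi$ the standard normal density, the claim becomes
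$$
1\le e^{-xM-x^2/2}+e^{yM-y^2/2}+\int_{-x}^ye^{sM}\rho(s)\phi(s)\,ds,\qquad\rho(s)=\sqrt{\frac{xy}{(x+s)(y-s)}}.
$$
By symmetry, assume $x\le y$. We show that
$$
\begin{aligned}
\rho(-s)e^{-sM}+\rho(s)e^{sM}&\ge2&&(0<s<x),\\
2e^{-xM}+\rho(s)e^{sM}&\ge2&&(x<s<y),\\
2e^{-xM}+2e^{yM}&\ge2&&(s>y).
\end{aligned}\tag{12}
$$
The first line follows from $\rho(s)\rho(-s)\ge1$. The third holds because one exponent is nonnegative.

For the second, put $r=s/x\ge1$, so that $\rho(s)\ge(1+r)^{-1}$. The inequality $z^2\ge4(z-1)$ and Bernoulli's inequality give
$$
e^{(1+r)xM}\ge4\big(e^{(1+r)xM/2}-1\big)\ge2(1+r)\big(e^{xM}-1\big).
$$
Dividing by $(1+r)e^{xM}$ proves the second line.

Integrate (12) against $\phi$ over $(0,\infty)$ and use $2\{1-\Phi(z)\}\le e^{-z^2/2}$ for $z\ge0$. ∎

Now choose $\theta=2A/(2A+1)$. If $S\ge A+i/2$, then $\theta S-\theta^2i/2\ge\theta A+\theta(1-\theta)i/2$. Also,
$$
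e^{-\theta A}\le\sqrt e\,e^{-A},\qquad\sup_{i>0}\ \theta\sqrt{\pi i/2}\,e^{-\theta(1-\theta)i/2}=\sqrt{\pi A/e}.
$$
Suppose $S(Z)\ge A+i(Z)/2$ on $\mathcal E=\{Z<\infty\}$. Lemma 5 and (11) yield
$$
P(\mathcal E)\le e^{-A}\left[\sqrt e\,\{Q_0(\mathcal E)+Q_1(\mathcal E)\}+\sqrt{\pi A}\int Q_a(\mathcal E)\,\lambda(da)\right].\tag{13}
$$

### B.2 The Ladder Design

Fix $d>0$. Let $u_k$ and $v_k$ be the first times at which $X$ and $Y$ reach $kd$. In this subsection, $i_k$ and $w_k$ denote the information and weight at $(u_k,v_k)$, with $i_0=0$. At these points $S=kd$. Synchronising arms by their running extremes is a device from continuous-time bandit theory (Mandelbaum, 1987).

The next proof uses the integral identity behind the representation of $\ell_1$-symmetric laws by Cambanis et al. (1983). Preserving a conditional law in this way is an instance of the intertwining of Rogers and Pitman (1981).

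**Lemma 6 (Arcsine invariance).** Let $\mathcal H_k=\sigma(i_1,\ldots,i_k)$. For $k\ge1$, the conditional law of $w_k$ given $\mathcal H_k$ is $\lambda$. For every $\theta>0$,
$$
\Pi_k(\theta)=e^{\theta kd}\operatorname{erfc}\big(\theta\sqrt{i_k/2}\big)
$$
is an $(\mathcal H_k)$-martingale starting at one.

*Proof.* For $a,b,i\ge0$,
$$
\int\exp\left\{-\frac{a^2i}{2w}-\frac{b^2i}{2(1-w)}\right\}\lambda(dw)=\operatorname{erfc}\big((a+b)\sqrt{i/2}\big).\tag{14}
$$
Indeed, $(\pi t)^{-1/2}e^{-x^2/t}$ has Laplace transform $s^{-1/2}e^{-2x\sqrt s}$, while $\operatorname{erfc}(x/\sqrt t)$ has transform $s^{-1}e^{-2x\sqrt s}$. Convolving two functions of the first kind and setting $t=1$ gives (14).

We argue by induction, using $(u_k,v_k)=(i_k/w_k,\,i_k/(1-w_k))$ for $k\ge1$. The two passage-time increments are independent of each other and of the past, and each satisfies $\mathbb Ee^{-a^2\Delta/2}=e^{-ad}$. By (14) and the inductive hypothesis,
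$$
\mathbb E\big[e^{-a^2u_{k+1}/2-b^2v_{k+1}/2}\mid\mathcal H_k\big]=f(a+b),\qquad f(\theta)=e^{-\theta d}\operatorname{erfc}\big(\theta\sqrt{i_k/2}\big).
$$
This also holds directly for $k=0$. Differentiation gives
$$
-f'(\theta)=d\,f(\theta)+\sqrt{2i_k/\pi}\,e^{-\theta d-\theta^2i_k/2}.
$$
Both terms are Laplace transforms in $\theta^2/2$ of finite positive measures on $(0,\infty)$; for the first, take $b=0$ above. Write their sum as $\int e^{-\theta^2y/2}\,\chi(dy)$. Integrating from $\theta$ to $\infty$,
$$
f(\theta)=\int\operatorname{erfc}\big(\theta\sqrt{y/2}\big)\,\tilde\chi(dy),\qquad\tilde\chi(dy)=\sqrt{\frac\pi{2y}}\,\chi(dy).\tag{15}
$$
Since $f(0)=1$, $\tilde\chi$ is a probability measure.

By (14) and uniqueness of Laplace transforms, $(u_{k+1},v_{k+1})$ is conditionally distributed as $(y/w,\,y/(1-w))$, with independent $y\sim\tilde\chi$ and $w\sim\lambda$. This point has information $y$ and weight $w$, which completes the induction. Equation (15) is the martingale property. ∎

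Let $\tau=\min\{k:kd-i_k/2\ge A\}$. The *ladder point* with threshold $A$ and mesh $d$ is $(u_\tau,v_\tau)$, or $\infty$ if $\tau=\infty$. It is a stopping point, and $S-i/2\ge A$ there when it is finite.

**Lemma 7 (Ladder rejection probability).**
$$
P(\tau<\infty)\ge\frac{\sqrt\pi\,A^{3/2}\,e^{-A-d}}{\sqrt{2(A+d)^2-A^2+2(A+d)}}.
$$

*Proof.* On $\{\tau<\infty\}$, put $x=\sqrt{i_\tau/2}$ and $H=\tau d-x^2$. Upward steps of $kd-i_k/2$ are at most $d$, so $A\le H\le A+d$.

**Stopped identity.** For $\theta\ge1$ and $k\le\tau$,
$$
\Pi_k(\theta)\le e^{\theta(A+d)}e^{\theta^2i_k/2}\operatorname{erfc}\big(\theta\sqrt{i_k/2}\big)\le e^{\theta(A+d)}.
$$
On $\{\tau=\infty\}$ we have $i_k\to\infty$, and the middle expression tends to zero. Bounded convergence gives
$$
\mathbb E\big[e^{\theta(H+x^2)}\operatorname{erfc}(\theta x);\ \tau<\infty\big]=1,\qquad\theta\ge1.\tag{16}
$$
At $\theta=1/2$, Fatou's lemma bounds the same expectation by one. The integrand is then at least a constant times $e^{x^2/4}/(1+x)$, so $x$ has all moments on $\{\tau<\infty\}$. For $1\le\theta\le2$, the first two derivatives of the integrand are bounded by polynomials in $x$. We may therefore differentiate (16) twice from the right at $\theta=1$.

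**Moments.** Define
$$
K=e^{x^2}\operatorname{erfc}(x),\qquad R=\frac{2x}{\sqrt\pi K}-x^2.
$$
At $\theta=1$, the function $e^{\theta x^2}\operatorname{erfc}(\theta x)$ has value $K$, first derivative $-KR$, and second derivative $Kx^4$. By (16), $d\tilde P=e^HK\,\mathbf 1_{\{\tau<\infty\}}\,dP$ is a probability measure, and
$$
\tilde{\mathbb E}R=\tilde{\mathbb E}H,\qquad\tilde{\mathbb E}x^4=\tilde{\mathbb E}[2HR-H^2].
$$
The Mills ratio bounds $x\le1/(\sqrt\pi K)\le x+1/(2x)$ imply $0\le R-x^2\le1$. Thus $R\ge0$ and $R^2\le x^4+2R$. Consequently,
$$
\tilde{\mathbb E}R\ge A,\qquad\tilde{\mathbb E}R^2\le2(A+d)^2-A^2+2(A+d).
$$

**Conclusion.** Completing the square gives $K^2R=\pi^{-1}-(\pi^{-1/2}-xK)^2\le\pi^{-1}$. By Hölder's inequality,
$$
P(\tau<\infty)=\tilde{\mathbb E}\frac{e^{-H}}K\ge\sqrt\pi\,e^{-A-d}\,\tilde{\mathbb E}\sqrt R\ge\sqrt\pi\,e^{-A-d}\frac{(\tilde{\mathbb E}R)^{3/2}}{(\tilde{\mathbb E}R^2)^{1/2}}.
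$$
Substituting the two moment bounds proves the lemma. ∎

### B.3 Matching Bounds

**Theorem 2 (Sharp worst-case error).** Inequalities (6) and (7) hold for every $A>0$. In particular, $V(A)=(\sqrt{\pi A}+O(1))e^{-A}$ for both directional scores and the two-sided score.

*Proof.* **Directional score.** By symmetry, take $F(x)=x$. Given a stopping point, set it to $\infty$ unless $L(Z)\ge A$. Then (13) gives the upper bound in (6). Lemma 7 gives the lower bound as $d\downarrow0$.

**Two-sided upper bound.** If $L\ge A$, then $e^S+e^{-S}\ge e^{A'+i/2}$. For $\theta=2A'/(2A'+1)<1$,
$$
e^{\theta S}+e^{-\theta S}\ge(e^S+e^{-S})^\theta\ge e^{\theta(A'+i/2)}.
$$
Apply Lemma 5 to $(X,Y)$ and to $(-X,-Y)$, and add. The calculation leading to (13) bounds the probability by $2e^{-A'}(\sqrt{\pi A'}+2\sqrt e)$, and $2e^{-A'}=e^{-A}$.

**Two-sided lower bound.** Let $Z^+$ and $Z^-$ be the ladder points with threshold $A'$ for $(X,Y)$ and $(-X,-Y)$. Let $D$ be the event that $X$ reaches $-A'$ before $A'$. Use $Z^-$ on $D$ and $Z^+$ otherwise. Each ladder point comes no earlier than the exit of $X$ from $(-A',A')$, so this is a stopping point. Since $\log\cosh S\ge|S|-\log2$, symmetry gives
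$$
V_2(A)\ge2P(Z^+<\infty)-2P(Z^+<\infty,\,D).
$$

Apply (13) with threshold $A'$ to $Z^+$, set to $\infty$ off $D$. Here $2\theta\ge1$, so
$$
Q_a(D)=\frac1{1+e^{2\theta aA'}}\le\min\big(\tfrac12,e^{-aA'}\big).
$$
Using $\sin s\ge2s/\pi$,
$$
\int e^{-aA'}\lambda(da)=\frac2\pi\int_0^{\pi/2}e^{-A'\sin^2s}\,ds\le\frac12\sqrt{\frac\pi{A'}}.
$$
Hence $P(Z^+<\infty,\,D)\le(\sqrt e+\pi/2)e^{-A'}$. Lemma 7 with $d\downarrow0$ completes (7). ∎

### B.4 Allocation Bands and Continuous Futility Checks

**Proposition 1 (Restricted designs).** Consider a directional score with a short burn-in and fixed $B$. Each $o(1)$ below refers to $A\to\infty$, after the limit in $N$.

**(a)** Let $J$ be an open interval with closure in $(0,1)$. Take the supremum of $P_0(E_N)$ over designs with $w_m\in J$ at every decision look. Its lower and upper limits in $N$ are both $(\lambda(J)+o(1))\sqrt{\pi A}\,e^{-A}$.

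**(b)** There are designs holding a look after every post-burn-in observation for which
$$
\liminf_NP_0(E_N)\ge(1-e^B-o(1))\sqrt{\pi A}\,e^{-A}.
$$

*Proof.* Take $F(x)=x$ and $\eta=1/A$. Let $Z$ be the ladder point with threshold $A+\eta$ and mesh $\eta$. Lemma 7 gives $P(Z<\infty)\ge(1-o(1))\sqrt{\pi A}\,e^{-A}$.

**Allocation bands.** Lemma 6 gives $P\{Z<\infty,\,w(Z)\in J\}=\lambda(J)P(Z<\infty)$. The lower bound follows from Lemma 4.

For the upper bound, let $J^\epsilon$ be the $\epsilon$-neighbourhood of $J$, with $J^{2\epsilon}\subset(0,1)$. By Lemma 1 and the proof of Theorem 1(d), it suffices to treat stopping points with $L\ge A-\eta$ and $w\in J^\epsilon$.

If $i<A/4$, then $2S-2i\ge7A/4-2\eta$. Lemma 5 with $\theta=2$ and (11) bound this case by $O(\sqrt A\,e^{-7A/4})$.

If $i\ge A/4$, integrate the first line of (12) over $0<s<\kappa\epsilon$. This gives
$$
\{2\Phi(\kappa\epsilon)-1\}\,e^{\theta S-\theta^2i/2}\le\theta\sqrt{\frac{\pi i}2}\int_{J^{2\epsilon}}\Lambda_a\,\lambda(da).
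$$
Choose $\theta$ as in (13) for threshold $A-\eta$. Since $\kappa^2\ge4\theta^2i\ge\theta^2A$, the factor in braces tends to one uniformly. The calculation leading to (13) bounds this case by $(1+o(1))\lambda(J^{2\epsilon})\sqrt{\pi A}\,e^{-A}$. Let $\epsilon\downarrow0$.

**Avoiding futility.** Fix $b>0$, and let $\mathcal E_0$ be the event that $X$ and $Y$ stay below $A$ on $[0,b]$. Then $P(\mathcal E_0^c)\le2e^{-A^2/(2b)}$. On $\mathcal E_0\cap\{Z<\infty\}$ we have $Z\ge(b,b)$. There, let $\mathcal K$ be the union of the diagonal from the origin to $(b,b)$ and the rectangle between $(b,b)$ and $Z$. Let $\mathcal E_1$ be the subevent on which $L\le B+\eta$ somewhere in $\mathcal K$. Setting $Z$ to $\infty$ off $\mathcal E_1$ gives a stopping point.

Under each $Q_a$, the field $S-\theta i$ has the null law of $S$. For large $A$ we have $\theta\ge3/4$ and $B+\eta<0$. The diagonal then contributes at most $e^{(2\theta-1)(B+\eta)}$ to $Q_a(\mathcal E_1)$. A crossing in the rectangle requires $S-\theta i\le-i/4$ at a point with $i\ge b/2$. By (10), this has probability at most some $\epsilon_b$, independent of $a$ and $A$, with $\epsilon_b\to0$ as $b\to\infty$. Applying (13) to $\mathcal E_1$,
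$$
P(Z<\infty,\ \mathcal E_0\setminus\mathcal E_1)\ge(1-e^B-\epsilon_b-o(1))\sqrt{\pi A}\,e^{-A}.\tag{17}
$$

**Implementing the design.** After $\nu_N$ observations per arm, sample the arm with the smaller nominal clock until both clocks reach $b$. Then take the multiples $k\eta\ge A$ in increasing order. For each, sample treatment until $X_N$ has reached it, and then control until $Y_N$ has reached it.

Under the coupling, the walks on their nominal clocks converge locally uniformly in probability to $X$ and $Y$. Their passage times converge too, because Brownian motion almost surely crosses a fixed level immediately on reaching it. On the event in (17), the points visited through the final ladder stage therefore lie within $o_p(1)$ of $\mathcal K$, and the last converges to $Z$.

The field $L$ extends continuously to the closed quadrant. On this event it exceeds $B+\eta$ on $\mathcal K$ and is at least $A+\eta$ at $Z$. By Lemma 1, the probability that this event occurs without rejection tends to zero as $N\to\infty$. Letting $b$ grow slowly with $A$ proves (b). ∎

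Wald's boundaries satisfy $\alpha=(1-e^B)/(e^A-e^B)$. Part (b) therefore gives the bound $(1-o(1))\,\alpha\sqrt{\pi\log(1/\alpha)}$ stated in Section 4.
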